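# The Graphs on which the Hammersley–Clifford Theorem is Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive distribution on the colourings of a finite graph may satisfy every global Markov condition to within a factor $e^{\varepsilon}$. We ask whether it must then agree with a Markov field to within a factor $e^{K\varepsilon}$ at every colouring. For a fixed finite number of colours, we determine exactly the families of graphs on which a single constant $K$ will serve. The criterion involves only the maximal cliques, and three constructions provide counterexamples for every family which fails it.

## 1. Introduction

Since the work of Besag (1974), it has been usual to specify a spatial model by naming the neighbours of each site. The theorem of Hammersley and Clifford then supplies the form of the distribution: if it is positive and Markovian, its logarithm is a sum of clique functions. Clifford (1990) gives the original proof, in which an algebra of blackening operators turns the Markov conditions into linear equations.

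Conditional independence is seldom more than an approximation, and one would like to know whether an approximate solution of these equations must be uniformly close to an exact one. For any single graph this follows from linear algebra. In applications, however, the number of sites is large, and the conclusion is of little use unless the constant is independent of that number.

The closest earlier result comes from functional analysis. Kalton and Roberts (1983) proved that a nearly additive set function is near to an additive one, with a universal constant. This is essentially our problem for two colours and a graph without edges. Feige et al. (2017) give better constants. In the other direction, Brudnyi and Kalton (2000) showed that the corresponding constant for nearly quadratic functions on a solid cube grows at least logarithmically with the dimension. Kato and Brandão (2019) obtained an approximate Hammersley–Clifford theorem for quantum chains, with errors measured by relative entropy.

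In this paper we determine how far the theorem can be improved in the uniform sense, for positive distributions and a fixed number of colours. A family of graphs has a common constant if and only if two conditions hold uniformly. The number of maximal cliques in every induced subgraph must be at most proportional to the number of its sites. In addition, the maximal cliques must be obtained from boundedly many fixed cliques by adding boundedly many sites.

The results are stated in Section 2. In Section 3 we construct three kinds of nearly Markov field which are far from every Markov field, and show that one of them is available whenever either condition fails. In Section 4 the blackening algebra is used to show that there is no further obstruction. Ideas taken from elsewhere are acknowledged where they are used.

## 2. Nearly Markov Fields on Finite Graphs

### 2.1. Notation

Let $G=(Z,E)$ be a finite graph. Following Clifford (1990), we write $X+Y$ for the union of two sets of sites and identify a site with its singleton. We write $x\sim y$ when $x$ and $y$ are *equal or neighbours*. A set is a clique if $x\sim y$ for all its members $x,y$. Two sets $X,Y$ are *separated* if $x\sim y$ holds for no $x\in X$, $y\in Y$. They are *joined* if it holds for all such pairs.

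Each site has $q\ge2$ colours, one of which is black. A colouring is denoted by $\chi$, and its restriction to $X$ by $\chi^X$. For a real function $R$ of colourings, put $\|R\|=\max_\chi|R(\chi)|$, and let $B_XR(\chi)$ be the value of $R$ after the sites of $X$ have been blackened. Thus $B_XB_Y=B_{X+Y}$, and $(1-B_X)B_Y=0$ when $X\subseteq Y$.

Let $X,Y$ be separated. Starting from a colouring $\chi_1$, choose a recolouring of $X$ and a recolouring of $Y$. Let $\chi_2,\chi_3,\chi_4$ be the results of making the first change, the second, and both. The *defect* of $R$ is

$$\delta(R)=\max|R(\chi_1)-R(\chi_2)-R(\chi_3)+R(\chi_4)|,$$

where the maximum is over all these choices. In particular,

$$\|(1-B_X)(1-B_Y)R\|\le\delta(R)\quad\text{for separated }X,Y. \tag{2.1}$$

Fixing the colours of some sites does not increase the defect.

Let $\mathcal H$ be the linear span of the functions which depend only on the colours of a clique, and put

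$$\Delta(R)=\min_{H\in\mathcal H}\|R-H\|.$$

The Hammersley–Clifford theorem says that $\delta(R)=0$ if and only if $\Delta(R)=0$. Both are seminorms on a finite-dimensional space, so there is a least constant $K_q(G)\ge0$ such that

$$\Delta(R)\le K_q(G)\,\delta(R)\quad\text{for all }R.$$

To interpret these quantities, let $R=\log P$ for a positive distribution $P$, and let $\partial X$ be the set of neighbours of $X$ outside $X$. The largest error in the global Markov conditions is

$$\varepsilon=\max_{X,\chi}\big|\log P(\chi^X\mid\chi^{Z-X})-\log P(\chi^X\mid\chi^{\partial X})\big|.$$

Recolouring outside $X+\partial X$ changes the first conditional probability by a factor of at most $e^{\delta(R)}$, and the second is an average of the resulting values. Hence $\varepsilon\le\delta(R)$. Adding four errors gives $\delta(R)\le4\varepsilon$. The least value of $\|\log(P/P')\|$ over positive Markov fields $P'$ lies between $\Delta(R)$ and $2\Delta(R)$, the factor 2 allowing for normalisation.

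The *kernel* of a group of sets is their intersection. We define the *width* $w(G)$ to be the least positive integer $w$ with the following properties.

**(A)** Every induced subgraph with $m\ge1$ sites has at most $wm$ maximal cliques.

**(B)** The maximal cliques of $G$ can be divided into at most $w$ groups, so that each has at most $w$ sites outside the kernel of its group.

Our results are the following.

**Theorem 1.** *Fix $q\ge2$. On any family of finite graphs, $K_q(G)$ is bounded if and only if $w(G)$ is bounded.*

**Theorem 2.** *For each $w$ there is $c>0$ with the following property. If $G$ satisfies (B) with this $w$, and has $m\ge1$ sites and at least $Lm$ maximal cliques, where $L\ge1$, then*

$$K_q(G)\ge c\log L-1/c\quad\text{for all }q\ge2.$$

The bounds relating $K_q$ and $w$ in the proof of Theorem 1 are very large, and we make no attempt to optimise them.

**Lemma 1.** *If $G'$ is an induced subgraph of $G$, then $K_2(G')\le K_q(G)$ and $w(G')\le w(G)$.*

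*Proof:* Extend a function of the two-colourings of $G'$ by ignoring the other sites and treating all additional colours as black. The defect does not increase. Any approximation to the extension restricts to an approximation to the original function, which gives the first inequality.

Property (A) is inherited by definition. Each maximal clique of $G'$ is the restriction of a maximal clique of $G$, and can be assigned to the corresponding group. This gives (B). ∎

### 2.2. Examples

Suppose that no clique has more than $\omega$ sites. Then (B) is automatic. A graph with average degree $D$ has at least $Dm/\omega^2$ maximal cliques, so Theorem 2 gives a lower bound of order $\log D$ for *every* such graph, when $\omega$ is fixed and $D$ is large. This applies, for instance, to hypercubes and to graphs of large girth. Conversely, if every subgraph has a site of degree at most $k$, the width is at most $2^k$.

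When the cliques are large, degrees are no guide. Two $n$-cliques connected by a perfect matching form a graph of width at most 3, so these graphs have a common constant. If two copies of this graph are joined to each other, (B) holds with $w=9$, but for $n\ge2$ there are $(n+2)^2$ maximal cliques on $4n$ sites. The constant is then unbounded.

Chordal graphs always satisfy (A), so that for decomposable models the matter is decided by (B). It fails, as $r\to\infty$, for the graph of a Markov chain of order $r$ on $2r$ sites. Here there are $r$ maximal cliques, and a group can hold at most $w+1$ of them.

## 3. Obstructions to Stability

By Lemma 1 we may take $q=2$ and pass freely to induced subgraphs. In this section the colours are $-1$ (black) and $+1$ (white), and $\chi[T]=\prod_{z\in T}\chi^z$. The functions $\chi[T]$, for cliques $T$ including the empty set, form a basis of $\mathcal H$.

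### 3.1. Ladders

A *ladder* of length $t$ is a sequence of pairs $(u_a,v_a)$, $1\le a\le t$, such that $u_a\not\sim v_a$ for each $a$, and $u_a\sim v_b$ whenever $a<b$. This is the semi-ladder of Fabiański et al. (2019).

**Lemma 2.** *If $G$ has a ladder of length $t$, then $K_2(G)\ge t/24$.*

*Proof:* The $u_a$ are distinct, and so are the $v_a$. Each pair therefore meets at most two others, and we can retain $t'\ge t/3$ disjoint pairs. Let $R=\sum\chi^{u_a}\chi^{v_a}$, summed over these.

If $X,Y$ are separated, at most one pair has $u_a\in X$, $v_a\in Y$, and at most one has the reverse. Hence $\delta(R)\le8$.

Consider the uniform distribution conditioned on $\chi^{u_a}=\chi^{v_a}$ for all retained $a$, and also the one conditioned on $\chi^{u_a}=-\chi^{v_a}$ for all retained $a$. Both have uniform marginals on every clique, so each $H\in\mathcal H$ has the same mean under both. The means of $R$ are $t'$ and $-t'$. Thus $\Delta(R)\ge t'$. ∎

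### 3.2. Entropy

The other two constructions use the function of Ribe (1979). Put $\phi(x)=-x\log|x|$, with $\phi(0)=0$. Then

$$|\phi(x+y)-\phi(x)-\phi(y)|\le(|x|+|y|)\log2. \tag{3.1}$$

For positive $x,y$ this is the usual bound on the entropy of two outcomes. The other cases follow on rearranging the terms, because $\phi$ is odd.

**Lemma 3.** *Let $h_1,\dots,h_N\in\mathcal H$ satisfy $\sum_t|h_t(\chi)|\le A$ for all $\chi$. Then $R=\sum_t\phi(h_t)$ has $\delta(R)\le3A$.*

*Proof:* For the four colourings in the definition of the defect,

$$h_t(\chi_1)+h_t(\chi_4)=h_t(\chi_2)+h_t(\chi_3).$$

Apply (3.1) to each side and sum over $t$, to obtain $\delta(R)\le4A\log2$. ∎

### 3.3. Large Cliques

Given several sets, we call an element of one of them *private* if it belongs to none of the others.

**Lemma 4.** *For each $K$ there is $n$ such that, if $K_2(G)\le K$, there is no collection of $n$ maximal cliques with $n$ private sites each.*

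*Proof:* Choose a positive integer $h\ge24K$, so that no ladder is longer than $h$. Choose $N=2^l$ with $N\ge h+2$ and $\log N>12K$. Suppose that $M_1,\dots,M_n$ form such a collection, with $n$ large, and list private sites $x_{aj}\in M_a$, $1\le j\le h(l+1)$.

(i) Let $Y_a$ be a minimal subset of $M_a$ such that every site outside $M_a$ has a non-neighbour in $Y_a$. It exists because $M_a$ is maximal. By minimality, each $y\in Y_a$ is the only non-neighbour in $Y_a$ of some site outside $M_a$. These pairs form a ladder, so $|Y_a|\le h$. List $Y_a$ as $y_{a1},\dots,y_{ah}$, allowing repetitions.

By Ramsey's theorem, if $n$ is large enough we can retain $N$ indices, renumbered $1,\dots,N$, so that for $a\ne b$ the truth of $y_{ai}\sim x_{bj}$ depends only on $i$, $j$ and the order of $a,b$. It cannot in fact depend on the order. If it held for $a<b$ and failed for $a>b$, then, since it holds for $a=b$, the pairs $(y_{a+1,i},x_{aj})$ would form a ladder of length $N-1>h$. The opposite case is symmetrical.

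For each $j$ the relation fails for some $i$, because $x_{bj}\notin M_a$. Hence some $i$ serves for $l+1$ values of $j$. Put $y_a=y_{ai}$, and let $X_a$ consist of $l$ of the corresponding sites $x_{aj}$, other than $y_a$. The $X_a$ are disjoint, each $y_a+X_a$ is a clique, and $y_a$ is separated from $X_b$ for $b\ne a$. We restrict $G$ to these sites.

(ii) Number the colourings of each $X_a$ from 1 to $N$. Let $h_t$ be the proportion of indices $a$ for which $y_a$ is white and $X_a$ has colouring $t$. By Lemma 3, $R=\sum\phi(h_t)$ has defect at most 3, so $\|R-H\|\le3K$ for some $H\in\mathcal H$.

Let $B$ blacken all the $y_a$. Since $BR=0$, we have $\|R-(1-B)H\|\le6K$. Only cliques containing some $y_a$ contribute to $(1-B)H$. When all the $y_a$ are white, this function is therefore a sum of terms each depending on a single $X_a$.

Keep the $y_a$ white. First give all the $X_a$ the same uniformly chosen number, so that $R=0$. Alternatively, number them by a uniformly chosen permutation, so that $R=\log N$. The mean of $(1-B)H$ is the same in both cases. Hence $\log N\le12K$, a contradiction. ∎

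The *height* of a finite family of sets is the greatest number of terms in a strictly increasing chain of intersections of nonempty subfamilies. The family is *$f$-divisible* if it can be divided into at most $f$ groups, so that each member has at most $f$ elements outside the kernel of its group.

**Lemma 5.** *A finite family of finite sets, of height at most $h$, with no $n$ members having $n$ private elements each, is $f$-divisible for some $f=f(h,n)$.*

*Proof:* If $h=1$ there is at most one member. Suppose that $h>1$, put $f=f(h-1,n)$, and let $T$ be the intersection of the whole family. Call a subfamily *settled* if its intersection is larger than $T$. It then has height at most $h-1$, and is $f$-divisible.

Choose a member $M$ with $|M-T|\ge n+nf$, if there is one. The members containing $M$ form a settled subfamily. The intersections of the other members with $M$ form a family of height at most $h-1$, since $M$ can be added to the top of any chain. This family inherits the condition on private elements, so it is $f$-divisible.

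Each of its groups whose kernel is larger than $T$ corresponds to a settled subfamily of the original family. After setting aside at most $f+1$ settled subfamilies, we are therefore left with members which meet $M-T$ in at most $f$ elements.

Repeat the procedure with a remaining member, keeping $T$ fixed. If it could be carried out $n$ times, the chosen members would have $n$ private elements each. It therefore stops earlier, and all remaining members have fewer than $n+nf$ elements outside $T$. These form one last group. We may take $f(h,n)=n(f+1)f+1$. ∎

**Lemma 6.** *If $K_2(G)\le K$, then (B) holds with $w$ depending only on $K$.*

*Proof:* Let $T_0\subset\dots\subset T_j$ be a strictly increasing chain of intersections of maximal cliques. Choose $u_a\in T_a-T_{a-1}$. Some maximal clique contains $T_{a-1}$ but not $u_a$, and it contains a site $v_a\not\sim u_a$. The pairs $(u_a,v_a)$ form a ladder, so $j\le24K$. Now apply Lemmas 4 and 5. ∎

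### 3.4. Numerous Cliques

For $\tau\in\{1,\dots,N\}^N$, let $p_t(\tau)$ be the proportion of coordinates equal to $t$, and put $\operatorname{Ent}(\tau)=\sum_t\phi(p_t(\tau))$. We show first that this function is far from having interactions of bounded order. The proof borrows the small-range distributions of Zhandry (2012).

**Lemma 7.** *If $f(\tau)$ is a sum of functions each depending on at most $r$ coordinates, then*

$$\log(N/2)\le C_r\big(1+\max_\tau|f(\tau)-\operatorname{Ent}(\tau)|\big),$$

*where $C_r$ depends only on $r$.*

*Proof:* Call the maximum $D$. Draw $j$ independent uniform values from $\{1,\dots,N\}$, and let each coordinate of $\tau$ independently copy one of the $j$ draws, chosen uniformly.

Consider $r'\le r$ coordinates. A specified partition of them into $b$ blocks, according to the draw copied, has probability $j(j-1)\cdots(j-b+1)/j^{r'}$. Given the partition, the blocks have independent uniform values. The mean of $f$ is therefore $\pi(1/j)$, for a polynomial $\pi$ of degree at most $r$, and $\pi(0)$ is its mean for uniform $\tau$.

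Since $0\le\operatorname{Ent}\le\log j$ under the $j$th distribution, $|\pi(1/j)|\le D+\log j$. Interpolation at $j=1,\dots,r+1$ bounds $|\pi(0)|$ by a multiple of $1+D$ depending only on $r$. For uniform $\tau$, two applications of Jensen's inequality give

$$\pi(0)+D\ge\mathbb E\operatorname{Ent}\ge-\log\mathbb E\sum_tp_t^2\ge\log(N/2).\qquad∎$$

Next we use a large supply of cliques to imitate the indicators of $N$ exclusive events. The lemma is in the spirit of Bourgain and Milman (1985), who found copies of $\ell_\infty^N$ in the span of any set of characters which is not a Sidon set.

We need the theorem of Erdős and Rado (1960): among more than $s!(d-1)^s$ sets of size $s$ there are $d$ forming a *sunflower*. This means that they become disjoint when their common intersection is removed. The remainders are called *petals*.

**Lemma 8.** *Let $N\ge2$ and $d=3N^4$. Let $\mathcal S$ be a family of more than $m\,w!\,d^w$ subsets of a set of at most $m$ sites. Suppose that each consists of one site from each of the disjoint sets $V_1,\dots,V_s$, where $s\le w$. Then there are colourings $g_1,\dots,g_N$, and linear combinations $h_1,\dots,h_N$ of the functions $\chi[S]$, $S\in\mathcal S$, such that*

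$$\sum_t|h_t(\chi)|\le12\sqrt w\ \text{ for all }\chi,\qquad h_t(g_t)=1,\qquad|h_t(g_{t'})|\le N^{-2}\ \text{ for }t\ne t'.$$

*Proof:* Repeatedly delete any site lying in at most $w!\,d^w$ members, together with those members. A nonempty family remains, on a set of sites $U$. Let $I$ be the largest of the sets $U\cap V_j$, so that $|U|\le w|I|$.

For each $z\in I$ choose a sunflower $\mathcal S_z$ of $d$ remaining members containing $z$. Its petals are nonempty and all meet the same sets $V_j$, so $|I|\ge d$. Take independent uniform colourings $g_t$, and put

$$h_t(\chi)=\frac1{d|I|}\sum_{z\in I}\sum_{S\in\mathcal S_z}g_t[S]\,\chi[S].$$

Then $h_t(g_t)=1$. The $d|I|$ sets are distinct, so $\mathbb E\,h_t(g_{t'})^2=1/(d|I|)\le d^{-2}$ for $t\ne t'$. Hence

$$\mathbb E\sum_{t\ne t'}|h_t(g_{t'})|\le N^2/d=N^{-2}/3. \tag{3.2}$$

For $z\in I$, let $J_1,\dots,J_d$ be the petals of $\mathcal S_z$, and put

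$$a_z=\max_{\sigma\in\{\pm1\}^d}\sum_t\Big(\frac1d\sum_i\sigma_i\,g_t[J_i]\Big)^2.$$

The signs $g_t[J_i]$ are independent and uniform. If $\xi$ is a linear combination of such signs with variance 1, and $\gamma$ is an independent standard normal variable, then

$$\mathbb Ee^{\xi^2/4}=\mathbb Ee^{\gamma\xi/\sqrt2}\le\mathbb Ee^{\gamma^2/4}=\sqrt2.$$

Summing over $\sigma$ gives $\mathbb Ee^{da_z/4}\le2^{d+N/2}$. By Jensen's inequality, $\mathbb Ea_z\le6\log2$.

Condition on all the $g_t$ outside $I$, which determines the $a_z$. Fix $\chi^U$ and signs $\epsilon_1,\dots,\epsilon_N$. Then $\sum_t\epsilon_th_t(\chi)$ is a linear combination of the independent signs $g_t^z$, $z\in I$, with variance at most $\sum_za_z/|I|^2$. There are at most $2^{2w|I|}$ such combinations.

The expected maximum of $M$ combinations of independent uniform signs, each with variance at most $v$, is at most $(2v\log M)^{1/2}$. Removing the conditioning, we obtain

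$$\mathbb E\max_\chi\sum_t|h_t(\chi)|\le(24w)^{1/2}\log2<4\sqrt w. \tag{3.3}$$

By Markov's inequality, applied to (3.2) and (3.3), the required bounds hold together with probability at least $1/3$. ∎

### 3.5. Proof of Theorem 2

Constants in this proof depend only on $w$. Let $N\ge2$ and suppose that $L\ge N^{C}$, with $C$ sufficiently large. We shall show that

$$\log(N/2)\le C'(1+K_2(G)). \tag{3.4}$$

The theorem follows on taking $N=\lfloor L^{1/C}\rfloor$, bounded values of $L$ being covered by reducing $c$.

(i) *Selecting the cliques.* The *type* of a site is the set of kernels in (B) to which it is joined. Choose a group with at least $Lm/w$ members, and let $Q$ be its kernel. Give the sites independent uniform marks in $\{1,\dots,w\}$. For a member $M$ of the group, the sites of $M-Q$ have distinct marks with probability at least $w^{-w}$. Fix marks for which at least this proportion of members have that property.

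A *cell* consists of the sites with a given type and mark. There are at most $w2^w$ cells. We therefore obtain a family $\mathcal S$ of at least $c_1Lm$ sets $M-Q$, each consisting of one site from each of the same cells $V_1,\dots,V_s$, with $s\le w$.

Put $\eta=1/(8wN^{2w+1})$. Choose a maximal set $Y$ which is contained in at least $\eta^{|Y|}|\mathcal S|$ members. Retain these members and remove $Y$ from each. Replace $Q$ by $Q+Y$, and discard the cells which meet $Y$. Keeping the same notation, we have $|\mathcal S|\ge c_1\eta^wLm$, and no site lies in more than $\eta|\mathcal S|$ members. Each $Q+S$, $S\in\mathcal S$, is still a maximal clique of $G$.

Let $G'$ be induced by the union of the members of $\mathcal S$. We claim that

$$\text{a clique of }G'\text{ which meets every }V_j\text{ has at most }2w\text{ sites.} \tag{3.5}$$

If $T$ is such a clique, then $Q+T$ lies in a maximal clique $M'$ of $G$, whose group has kernel $Q'$, say. Take any $S\in\mathcal S$. Each site of $S$ has the type of a site of $T$, and so is joined to $Q'$. Hence $Q+S+Q'$ is a clique, and maximality gives $Q'\subseteq Q+S$. Since $T$ is disjoint from $Q$, we have $|T|\le|M'-Q'|+|S|\le2w$.

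(ii) *Constructing the field.* Assign the sites of $G'$ independently and uniformly to sets $Z_1,\dots,Z_N$. The number of members of $\mathcal S$ inside $Z_a$ has mean $N^{-s}|\mathcal S|$. Its variance is at most $w\eta|\mathcal S|^2$, since disjoint members behave independently. By Chebyshev's inequality, there is an assignment for which every $Z_a$ contains at least half the mean number.

If $C$ is large enough, Lemma 8 applies in each $Z_a$. It gives functions $h_{at}$ and colourings $g_{at}$ of $Z_a$. Put

$$h_t=\frac1N\sum_ah_{at},\qquad R=\sum_t\phi(h_t).$$

By Lemma 3, $\delta(R)\le36\sqrt w$. By Lemma 1, there is a sum $H$ of clique functions on $G'$ with $\|R-H\|\le36\sqrt w\,K_2(G)$.

(iii) *Comparing with the entropy.* Reversing the colours on any $V_j$ changes the sign of each $h_t$, and hence of $R$. We can replace $H$ by its odd part under each reversal in turn, without increasing $\|R-H\|$. The expansion of $H$ then contains $\chi[T]$ only for cliques $T$ which meet every $V_j$.

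Let $\chi_\tau$ colour each $Z_a$ by $g_{a\tau_a}$. By (3.5), $H(\chi_\tau)$ is a sum of functions each depending on at most $2w$ coordinates of $\tau$. On the other hand, $|h_t(\chi_\tau)-p_t(\tau)|\le N^{-2}$. Using (3.1), and the inequality $|\phi(x)|\le|x|^{1/2}$ for $|x|\le1$, we find that

$$|R(\chi_\tau)-\operatorname{Ent}(\tau)|\le1+2\log2<3.$$

Lemma 7 now gives (3.4). ∎

*Proof of necessity in Theorem 1:* Suppose that $K_q(G)\le K$. By Lemmas 1 and 6, every induced subgraph satisfies (B), with a constant depending only on $K$. Theorem 2, applied to each of these subgraphs, gives (A) with a constant depending only on $K$. ∎

## 4. Graphs of Bounded Width

We now fix $q$ and suppose that $w(G)\le w$. Two published theorems will be used.

The first is that of Kalton and Roberts (1983). Let $\nu$ be a real function on the subsets of a finite set, with $|\nu(X+Y)-\nu(X)-\nu(Y)|\le\varepsilon$ for disjoint $X,Y$. Then there are numbers $b_z$ such that $|\nu(X)-\sum_{z\in X}b_z|\le45\varepsilon$ for all $X$.

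The second was deduced by Anbalagan et al. (2015) from a theorem of Haight (1973). For any $k$ and $l$ there is a finite directed graph, with no loop and no directed cycle of length at most $l$, in which every set of at most $k$ vertices receives arcs from a common vertex.

### 4.1. A Partition of the Sites

Put $k=w^3$. Write $V\to V'$ if no site of $V$ has more than $k$ neighbours in $V'$.

**Lemma 9.** *The sites can be divided into a number of parts bounded in terms of $w$. Each part is designated either solid, in which case it is a clique, or loose, in which case it contains no edge. The following hold.*

*(a) If $V'$ is solid and $V$ is another part, then $V,V'$ are joined or $V\to V'$.*

*(b) If two solid parts are not joined, the edges between them form a matching.*

*(c) Any nonempty collection of loose parts contains either two separated parts, or a part $V$ such that $V\to V'$ for all the others.*

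*Proof:* Divide the union of the kernels into *atoms*, according to the kernels in which a site lies. Each atom is a clique. A site, together with its neighbours in a given atom, lies in a maximal clique, and the corresponding kernel either contains the atom or misses it. Thus every site is either joined to the atom or has at most $w$ neighbours in it. Call the set of atoms to which a site is joined its *pattern*.

Divide each atom by patterns. The edges between those pieces which are not joined form a graph $\Gamma$ of degree at most $w2^w$. By greedy colouring, we can subdivide the pieces into boundedly many parts, so that no two sites of a part have a common neighbour in $\Gamma$. These are the solid parts, and they satisfy (b).

Let $Z_0$ be the set of sites in no kernel. Its cliques have at most $w$ sites. By (A), any $m$ of its sites span at most $w^3m/2$ edges. We can therefore order $Z_0$ so that each site has at most $k$ earlier neighbours.

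Take the directed graph described above, with $l=k+1$. Working through $Z_0$ in order, give each site a *number* in $\{1,\dots,k+1\}$ different from those of its earlier neighbours. Also give it a *label*, which is a vertex of the directed graph sending arcs to the labels of all its earlier neighbours. The loose parts are obtained by dividing $Z_0$ according to pattern, number and label. Patterns are constant on all parts, so (a) holds.

Two loose parts with the same number are separated. A collection of loose parts with distinct numbers has at most $k+1$ labels, and these span no directed cycle. One of the labels therefore receives no arc from any of them. For a site in a part with this label, all neighbours within the collection are earlier neighbours. This proves (c). ∎

**Lemma 10.** *There is a random separated pair $X,Y$ such that any two sites $u\not\sim v$ fall one in $X$ and one in $Y$ with probability at least $c(w)>0$.*

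*Proof:* Choose parts $V,V'$ independently and uniformly. Let $Y$ be a uniformly chosen subset of $V'$, and let $X$ consist of the sites of $V$ which are separated from $Y$.

By Lemma 9, after interchanging $u,v$ if necessary, they lie in parts $V\to V'$, which may be the same loose part. Given that these parts are chosen, $u\in X$ and $v\in Y$ with probability at least $2^{-k-2}$. ∎

### 4.2. Localisation

**Lemma 11.** *Let $I\subseteq Z$. For each $z\in I$ let $N_z\subseteq Z-I$ have at most $r$ sites, and put $N_X=\bigcup_{z\in X}N_z$. Suppose that $B_IF=0$, that $\delta(F)\le\varepsilon$, and that for all disjoint $X,X'\subseteq I$,*

$$\|(1-B_X)(1-B_{X'})F\|\le\varepsilon, \tag{4.1}$$

$$\|(1-B_X)(1-B_{Z-(I+N_X)})F\|\le\varepsilon. \tag{4.2}$$

*Then $\Delta(F)\le C\varepsilon$, where $C$ depends only on $q,r,w$.*

*Proof:* (i) Fix a colouring $y$ of $Z-I$ and a colour $\alpha$ other than black. Let $\nu_{\alpha,y}(X)$ be the value of $F$ when $X$ has colour $\alpha$, the rest of $I$ is black, and $Z-I$ is coloured by $y$. By (4.1) and the theorem of Kalton and Roberts,

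$$\Big|\nu_{\alpha,y}(X)-\sum_{z\in X}b_z(\alpha,y)\Big|\le45\varepsilon$$

for suitable numbers $b_z(\alpha,y)$. Put $b_z(\text{black},y)=0$. Splitting $I$ according to colour, and using (4.1) at most $q$ times, we obtain

$$\Big|F(\chi)-\sum_{z\in I}b_z(\chi^z,\chi^{Z-I})\Big|\le46q\varepsilon.$$

If $y,y'$ agree on $N_X$, then (4.2) gives $|\nu_{\alpha,y}(X)-\nu_{\alpha,y'}(X)|\le2\varepsilon$. Treating positive and negative differences separately, we deduce that for any $y,y'$,

$$\sum_{z:\ y=y'\text{ on }N_z}|b_z(\alpha,y)-b_z(\alpha,y')|\le184\varepsilon.$$

Let $f_z(\alpha,y)$ be the mean of $b_z(\alpha,y')$ over those $y'$ which agree with $y$ on $N_z$. A uniform $y'$ agrees with $y$ there with probability at least $q^{-r}$. Averaging the last inequality over $y'$ therefore gives

$$\sum_z|b_z(\alpha,y)-f_z(\alpha,y)|\le184q^r\varepsilon.$$

Thus $\|F-\sum_zf_z\|\le C\varepsilon$, where $f_z$ depends only on $z+N_z$ and $B_zf_z=0$.

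(ii) Any functions $f_z$ with these last two properties satisfy

$$\sum_z\|f_z\|\le2q^{r+1}\Big\|\sum_zf_z\Big\|. \tag{4.3}$$

Indeed, for fixed $\alpha,y$ we may blacken the sites with positive terms, or those with negative terms. This shows that $\sum_z|f_z(\alpha,y)|\le2\|\sum f_z\|$, and averaging over $\alpha,y$ gives (4.3).

For separated $X,Y$, the functions $(1-B_X)(1-B_Y)f_z$ have the same two properties. By (2.1), (4.3) and part (i),

$$\sum_z\|(1-B_X)(1-B_Y)f_z\|\le C\varepsilon. \tag{4.4}$$

Expand $f_z=\sum_{T\subseteq z+N_z}f_{z,T}$, where

$$f_{z,T}=B_{Z-T}\prod_{u\in T}(1-B_u)f_z$$

depends only on $T$. If $T$ meets both $X$ and $Y$, this term is unchanged when $f_z$ is replaced by $(1-B_X)(1-B_Y)f_z$. By (4.4), the sum of $\|f_{z,T}\|$ over all $z$ and all such $T$ is at most $C\varepsilon$.

Average over the pair $X,Y$ of Lemma 10. It follows that the terms for which $T$ is not a clique have total norm at most $C\varepsilon$. The other terms belong to $\mathcal H$. ∎

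### 4.3. Proof of Sufficiency in Theorem 1

We bound $K_q$ for the subgraph induced by any union of $p$ parts from Lemma 9, by induction on $p$. Constants $C$ depend only on $q$ and $w$; this is permissible because $p$ is bounded. By Lemma 1, the subgraph has width at most $w$. Let $R$ be a function of its colourings, and write $\delta=\delta(R)$. There is nothing to prove if $p=0$, or if the subgraph is a single solid part.

(i) *Suppose that the parts fall into two nonempty collections, inducing graphs $G_1,G_2$ which are joined to each other.*

One of these graphs has at most $2w^3$ maximal cliques. Otherwise each has a group, in the sense of (B), containing $t=2w^2+1$ members. Removing the kernel from these members gives $t$ maximal cliques in an induced subgraph with at most $wt$ sites. The two subgraphs together have at least $t^2$ maximal cliques on at most $2wt$ sites, contrary to (A).

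Suppose that $G_1$ is the graph in question. Classify its sites by the maximal cliques of $G_1$ in which they lie. There are boundedly many classes $T_i$. Each is a clique, and any two are joined or separated. Expand

$$R=\prod_i\big(B_{T_i}+(1-B_{T_i})\big)R.$$

A term with factors $1-B_{T_i}$ for two separated classes has norm at most $C\delta$. Any other term depends only on $G_2$ and on some clique $T$ of $G_1$. For each colouring of $T$ it has defect at most $C\delta$ on $G_2$, and can be approximated there by induction. Since $T$ is joined to $G_2$, these approximations together define a member of $\mathcal H$. Hence $\Delta(R)\le C\delta$.

(ii) *Suppose that there is no such division.*

Put $F=\prod_V(1-B_V)R$, the product being over the $p$ parts. Then $R-F$ is a sum of boundedly many functions, each depending on fewer parts and having defect at most $\delta$. By induction it is enough to show that $\Delta(F)\le C\delta$. If two parts are separated, this follows from (2.1).

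Otherwise, let $V_0$ be the loose part given by Lemma 9(c), or any part if all are solid. The parts which cannot be reached from $V_0$ along arrows are solid. By Lemma 9(a), they are joined to all those which can be reached, so there are none. We can therefore list the parts as $V_0,\dots,V_{p-1}$, in such a way that for each $j\ge1$ there is $j'<j$ with $V_{j'}\to V_j$.

We apply Lemma 11 with $I=V_0$. Clearly $B_IF=0$ and $\delta(F)\le C\delta$.

If $V_0$ is loose, (4.1) with $\varepsilon=C\delta$ follows from (2.1). If it is solid, there is another solid part $V$ not joined to it, and the edges between them form a matching. Given disjoint $X,X'\subseteq V_0$, let $U$ be the set of neighbours of $X$ in $V$. Then $U$ is separated from $X'$, and $V-U$ is separated from $X$. Substituting

$$1-B_V=(1-B_U)+B_U(1-B_{V-U})$$

in the definition of $F$, we again obtain (4.1) from (2.1).

It remains to verify (4.2). For $X\subseteq V_0$ put $X_0=X$. For $j\ge1$, let $X_j$ be the set of neighbours of $X_{j'}$ in $V_j$, and put $Y_j=V_j-X_j$. Define $N_X=X_1+\dots+X_{p-1}$. Then $N_X=\bigcup_{z\in X}N_z$ and $|N_z|\le pk^p$. We start from

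$$(1-B_X)F=(1-B_{X_0})\prod_{j\ge1}(1-B_{V_j})R,$$

and treat $j=1,\dots,p-1$ in turn. At stage $j$ the factor $1-B_{X_{j'}}$ is already present. Since $X_{j'}$ and $Y_j$ are separated, we can insert $B_{Y_j}$ with an error of at most $C\delta$. The identity

$$B_{Y_j}(1-B_{V_j})=B_{Y_j}(1-B_{X_j})$$

then provides the factor $1-B_{X_j}$ for later stages. At the end, $(1-B_X)F$ has been approximated to within $C\delta$ by a function which does not depend on $Y_1+\dots+Y_{p-1}$. This proves (4.2).

Lemma 11 gives $\Delta(F)\le C\delta$, which completes the induction and the proof of Theorem 1. ∎
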